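# MEASUREMENT ERROR OF UNKNOWN SIZE IN SPARSE REGRESSION: HOW MANY MODELS MUST BE REPORTED?

Claude

*Autonomous unpublished manuscript*

*Abstract:* The lasso can select mismeasured covariates consistently under an irrepresentable condition if the error covariance is known, or under further restrictions that align it with the covariance of the measurements. We ask what any method can achieve when neither is available. We consider a Gaussian linear model with a known number $s$ of relevant covariates, scaled so that the measurements have covariance at least $I$ and the errors have covariance at most $rI$, with $r\le 1/2$. If the error covariance is known up to a scalar, the shortest list of supports that consistently contains the true one has worst-case length of order $s^2$, however many covariates there are. For $s\ge5$ and $0<r\le1/(s+4)$, the length is exactly $\lfloor (s+1)^2/4\rfloor$. For fixed $r$ and coefficient vectors of norm at most one, we also find its order as a function of the smallest nonzero coefficient. It falls to $s^{1/3}$ when that coefficient is at least $1/(5\sqrt s)$, and under bounded variances this order is attained by linear programming in high dimensions. For uncorrelated errors with unknown variances and sufficiently small $r$, the length is the Catalan number $\binom{2s}{s}/(s+1)$.

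## 1. Introduction

Sparse regression is often applied to covariates that are observed with noise. When the covariance of the noise is known or can be estimated separately, several corrections have strong guarantees. They include the corrected lasso (Loh and Wainwright (2012)), the improved matrix uncertainty selector (Rosenbaum and Tsybakov (2013)), conic programming estimators (Belloni, Rosenbaum and Tsybakov (2017)) and the CoCoLasso (Datta and Zou (2017)). Without replicate measurements, however, the size of the errors is usually uncertain.

Sørensen, Frigessi and Thoresen (2015) give two routes to sign consistent selection for a fixed number $p$ of covariates. Their Theorem 2 concerns the corrected lasso, which needs the error covariance and an irrepresentable condition. Their Theorem 1 concerns the naive lasso, which needs no information about the errors. Its assumptions include the Measurement Error Condition (MEC), an exact identity linking the covariances of the errors and the measurements.

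Other results that avoid the error covariance have restrictions of their own. Chen and Caramanis (2013) assume independent covariates. The selector of Rosenbaum and Tsybakov (2010), extended to generalized linear models by Sørensen et al. (2018), needs only a bound on the errors, but its error bounds do not vanish while that bound stays fixed. Nouraie, Zhu and Muller (2026) compare selection methods empirically when the supplied noise level is wrong. It is classical that the Gaussian model is not identified (Reiersøl (1950)), and Klepper and Leamer (1984) describe the coefficient vectors compatible with uncorrelated errors. To our knowledge, the sparse supports among such vectors have not been counted.

In this paper we ask: *If the error covariance is unknown and the MEC is not assumed, how many supports must a method report in order to include the true one?* Allowing a list of answers is an idea from coding theory (Elias (1957)). Here it corresponds to a sensitivity analysis, in which the analyst tries many error levels and records the sparse models that fit.

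Section 2 reduces the question to a counting problem. Section 3 treats an error covariance known up to scale. When the errors are at most half the measurements in the sense of (2.2) below, the worst-case list length is of order $s^2$ and does not grow with $p$. We find its exact value for small errors and $s\ge5$, and its order when the coefficients are bounded away from zero. Section 4 gives a finite sample method that allows $p>n$. Section 5 treats errors whose covariance shape is also unknown. All proofs are in the Supplementary Material.

## 2. Model Setup

We observe $n$ independent copies of $(w,y)$, where
$$y=x'\beta^0+\epsilon,\qquad w=x+u. \tag{2.1}$$
Here $x\sim N_p(0,\Sigma_{xx})$, $u\sim N_p(0,\Sigma_{uu})$ and $\epsilon\sim N(0,\sigma^2)$ are independent. The support $S_0$ of $\beta^0$ has known size $s\ge1$. Put $\Sigma_{ww}=\Sigma_{xx}+\Sigma_{uu}$ and $\rho=E(wy)$, with sample versions $C_{ww}$ and $C_{wy}$. Then $\beta^0=(\Sigma_{ww}-\Sigma_{uu})^{-1}\rho$.

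We write $M(S,T)$ for a submatrix and $\|\cdot\|$ for the Euclidean and operator norms. Throughout,
$$\Sigma_{ww}\succeq I,\qquad 0\preceq\Sigma_{uu}\preceq rI,\qquad 0<r\le1/2 . \tag{2.2}$$
The analyst knows that $\Sigma_{uu}$ lies in a class $\mathcal U$, which is one of the following:

- $\mathcal U_{\rm sc}=\{tV:0\le t\le r\}$, for a known matrix $0\preceq V\preceq I$;
- $\mathcal U_{\rm diag}$, the diagonal matrices with entries in $[0,r]$;
- $\mathcal U_{\rm all}=\{D:0\preceq D\preceq rI\}$.

The irrepresentable condition (IC) of Zhao and Yu (2006) holds with constant $\theta<1$ if
$$\|\Sigma_{xx}(S_0^c,S_0)\Sigma_{xx}(S_0,S_0)^{-1}\operatorname{sign}(\beta^0_{S_0})\|_\infty\le\theta .$$
It is the population version of the condition that Sørensen et al. (2015) impose on the corrected lasso. None of our upper bounds requires it.

**Definition 1.** *A selector of size $\ell$ is a possibly randomized function of the data that returns at most $\ell$ subsets of $\{1,\dots,p\}$. It succeeds if one of them equals $S_0$.*

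**Definition 2.** *A set $S$ of size $s$ is a candidate for the pair $(\Sigma_{ww},\rho)$ if it is the support of $(\Sigma_{ww}-D)^{-1}\rho$ for some $D\in\mathcal U$.*

**Proposition 1.** *Fix $p$ and $\mathcal U$.*

*(a) If some pair has $N$ candidates, then there are $N$ parameter values with distinct supports and the same distribution of $(w,y)$. For every $n$, any selector of size $\ell$ succeeds with probability at most $\ell/N$ under one of them.*

*(b) If no pair has more than $\ell$ candidates, then some selector of size $\ell$ succeeds with probability tending to one under every parameter value.*

The shortest consistent list therefore has length equal to the largest number of candidates. We write $L_{\rm sc}(s,r)$ for this number under $\mathcal U_{\rm sc}$, maximized over all $p$, $V$, $\Sigma_{ww}\succeq I$ and $\rho$. We define $L_{\rm diag}(s,r)$ in the same way, and $L_{\rm all}(p,s,r)$ with $p$ held fixed.

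## 3. Error Covariance Known up to Scale

Under $\mathcal U_{\rm sc}$, the candidates are the supports of size $s$ on the path
$$\beta(t)=(\Sigma_{ww}-tV)^{-1}\rho,\qquad 0\le t\le r. \tag{3.1}$$
The path starts at the coefficient vector of the naive regression, and passes through $\beta^0$ at the true scale $t^0$. The MEC is the identity
$$\Sigma_{ww}(S_0^c,S_0)\Sigma_{ww}(S_0,S_0)^{-1}\Sigma_{uu}(S_0,S_0)=\Sigma_{uu}(S_0^c,S_0).$$
For $t^0>0$, it says that $\Sigma_{ww}^{-1}V$ preserves the space of vectors supported in $S_0$. The whole path then stays in this space, and $S_0$ is the only candidate. We now remove this assumption.

### 3.1 Arbitrary Coefficients

Each coordinate of (3.1) is a rational function whose numerator may have degree $p-1$, so counting degrees gives a bound that grows with $p$. The next result shows that some coordinates must vanish far less often.

**Proposition 2.** *Suppose that exactly $q$ coordinates of $\beta(t)$ are not identically zero. Let $z_0\le\dots\le z_{q-1}$ be their numbers of distinct zeros in $[0,r]$. For $0\le k<q$,*

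*(i) $z_k\le q-1$;*

*(ii) $z_k\le 6k$;*

*(iii) $z_k\le k$ if $r\le1/(k+2)$.*

A support of size $s$ omits at least one of any $s+1$ coordinates, so Proposition 2 limits the number of candidates. Conversely, the zeros permitted by (iii) can be placed freely. These two facts give our main result.

**Theorem 1.** *For all $s\ge1$ and $0<r\le1/2$,*
$$\Big\lfloor\frac{(s+1)^2}{4}\Big\rfloor\le L_{\rm sc}(s,r)\le\max\Big\{\binom{s+2}{2},\,12s\Big\}.$$
*If $s\ge5$ and $r\le1/(s+4)$, then*
$$L_{\rm sc}(s,r)=\Big\lfloor\frac{(s+1)^2}{4}\Big\rfloor .$$
*The lower bound holds with $V=I$ and $p=s+2$, using parameter values that all satisfy the IC with any prescribed $\theta\in(0,1)$.*

Thus the selection guarantee for the corrected lasso cannot be extended, by any method, to the case where a single error variance is unknown. This is so for every $s\ge2$, even with arbitrarily small errors and nearly uncorrelated covariates. The loss is nevertheless limited. For $s=10$ and $r\le 1/14$, a list of 30 models is asymptotically sufficient in every dimension, while a list of 29 can be insufficient with only 12 covariates.

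### 3.2 Coefficients Bounded Away from Zero

Theorem 1 allows arbitrarily small nonzero coefficients. To measure their role, consider the condition
$$\|\beta\|\le1,\qquad \min_{j:\beta_j\ne0}|\beta_j|\ge\eta. \tag{3.2}$$
Let $L_{\rm sc}(s,r,\eta)$ be defined like $L_{\rm sc}(s,r)$, counting only supports of vectors that satisfy (3.2).

**Theorem 2.** *For all $s\ge1$ and $0<\eta\le1/(5\sqrt s)$,*
$$L_{\rm sc}(s,r,\eta)\asymp\min\Big\{s\log\Big(1+\frac{\eta^{-2/3}}{s}\Big),\ s^2\Big\},$$
*with constants depending only on $r$. The lower bound holds with $V=I$ and $I\preceq\Sigma_{ww}\preceq2I$.*

There are three regimes. The length is of order $\eta^{-2/3}$ for $\eta\ge s^{-3/2}$. It then grows logarithmically in $1/\eta$, and reaches order $s^2$ when $\eta$ is exponentially small in $s$. At $\eta=1/(5\sqrt s)$ it is of order $s^{1/3}$, so the ambiguity does not depend on the presence of negligible coefficients.

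The first regime comes from the following example, in which $\Sigma_{ww}$ is a rank one perturbation of the identity.

**Proposition 3.** *Let $V=I$, $p>s$ and $1\le N\le s$, with $s-N$ odd. There is a pair with $I\preceq\Sigma_{ww}\preceq2I$ having $N$ candidates whose vectors satisfy (3.2) with*
$$\eta=\min\Big\{\frac1{5\sqrt s},\ \frac{r}{20N^{3/2}}\Big\}.$$
*All $N$ parameter values satisfy the IC with $\theta=1/2$.*

## 4. List Selection in High Dimensions

The selector in Proposition 1 examines every support, and its guarantee is asymptotic. We now give a method with a finite sample guarantee. It runs a corrected Dantzig selector (Candès and Tao (2007), Rosenbaum and Tsybakov (2013)) over a grid of error levels.

For $\kappa\ge2$, let $\Theta$ be the set of parameter values with $\Sigma_{uu}\in\mathcal U_{\rm sc}$, $I\preceq\Sigma_{ww}\preceq\kappa I$, $\sigma^2\le\kappa$ and $\beta^0$ satisfying (3.2). Put
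$$\ell=1+\lfloor(720r/\eta)^{2/3}\rfloor,\quad m=\min\{p,(\ell+1)s\},\quad \lambda=\frac{c\eta}{\sqrt m},\quad c=\frac1{32(32\kappa+33)},$$
and $\Gamma_t=C_{ww}-tV$. For each multiple $t$ of $\lambda/2$ in $[0,r]$, do the following.

- Minimize $\|b\|_1$ subject to $\|\Gamma_tb-C_{wy}\|_\infty\le\lambda$. Skip $t$ if this is infeasible.
- Form $b_t$ by keeping the $s$ entries of the solution that are largest in absolute value.
- Accept $b_t$ if $\|b_t\|\le2$, the $s$ retained entries have absolute value at least $\eta/2$, and the $m$ largest absolute entries of $\Gamma_tb_t-C_{wy}$ have Euclidean norm at most $\eta/32$.

Report the distinct supports of the accepted vectors, stopping after $\ell$ of them. This requires at most $1+1/\lambda$ linear programs.

**Theorem 3.** *Let $p>s$ and $0<\eta\le1/(5\sqrt s)$.*

*(a) There is a constant $C$, depending only on $\kappa$, such that for $n\ge C\ell s\eta^{-2}\log p$ this selector succeeds with probability at least $1-1/p$, uniformly over $\Theta$.*

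*(b) Let $V=I$ and suppose that $N_*=\min\{s,(r/(20\eta))^{2/3}\}\ge6$. For every $n$, any selector of size at most $N_*/3$ fails with probability at least $1/2$ at some point of $\Theta$ that satisfies the IC with $\theta=1/2$.*

For $V=I$ and $\eta\ge rs^{-3/2}$, the length $\ell$ is therefore optimal up to an absolute constant. In particular, the error level at which a single reported model stops being sufficient is of order $\eta$.

## 5. Error Covariance of Unknown Shape

We next consider the two larger classes.

**Theorem 4.** *(a) For all $s\ge1$ and $0<r\le1/2$,*
$$L_{\rm diag}(s,r)\ge\frac1{s+1}\binom{2s}{s},$$
*with equality if $r<(2s)^{-(s+1)/2}$. If $r\le1/(2s)$, then $L_{\rm diag}(s,r)\le\binom{3s}{s}$.*

*(b) For $p\ge2s$ and $0<r\le1/2$, $L_{\rm all}(p,s,r)=\binom{p-1}{s-1}$.*

Part (b) is a short consequence of the theorem of Erdős, Ko and Rado (1961), and is included for comparison. Table 1 collects the exact values.

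| Knowledge of $\Sigma_{uu}$ | Worst-case list length | Value at $s=10$ |
|---|---|---|
| Complete | $1$ | $1$ |
| Up to a scalar | $\lfloor(s+1)^2/4\rfloor$ | $30$ |
| Diagonal | $\binom{2s}{s}/(s+1)$ | $16796$ |
| Only (2.2) | $\binom{p-1}{s-1}$ | $\binom{p-1}{9}$ |

Table 1: Exact list lengths for $s\ge5$, $p\ge2s$ and $0<r<(2s)^{-(s+1)/2}$.

Exponential growth under $\mathcal U_{\rm diag}$ also occurs without very small coefficients. If $s$ is a multiple of three, take $s/3$ independent copies of the example in Proposition 3 with sparsity three and $N=2$, and divide $\rho$ by $\sqrt{s/3}$. Each block may use its own error variance. This gives $2^{s/3}$ candidates satisfying (3.2) with $\eta=r/(33\sqrt s)$.

## 6. Discussion

The two selection theorems of Sørensen et al. (2015) describe situations in which one support is compatible with the data. We have determined how far this uniqueness can fail. Under (2.2), losing only the scale of the error covariance raises the worst-case number of compatible supports to order $s^2$. Losing the ratios between the error variances makes it at least exponential in $s$. Information about the relative precision of the covariates is therefore valuable even when their absolute precision is unknown.

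These are worst-case statements, and a particular distribution may have only one candidate. The counting bounds involve only second moments, but the statistical lower bounds use normality, since higher moments can identify non-Gaussian models. For fixed $r$, Theorem 1 leaves the coefficient of $s^2$ between $1/4$ and $1/2$. We have not determined $L_{\rm diag}$ for fixed $r$, and we do not claim that the sample size in Theorem 3 is optimal.

# SUPPLEMENTARY MATERIAL

## S1. Proof of Proposition 1

(a) Let $\beta_i=(\Sigma_{ww}-D_i)^{-1}\rho$ represent the candidates, and choose $v>\max_i\rho'\beta_i$. Take coefficient vector $\beta_i$, error covariance $D_i$, covariate covariance $\Sigma_{ww}-D_i$ and $\sigma^2=v-\rho'\beta_i$. For each $i$, $(w,y)$ is centered normal with second moments $\Sigma_{ww}$, $\rho$ and $v$. Under this common distribution, the probabilities of listing the $N$ supports sum to at most $\ell$.

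(b) For each $S$ of size $s$, let $m_n(S)$ be the supremum of $\min_{j\in S}|b_j|$ over all $b$ such that $b_{S^c}=0$ and
$$\|(C_{ww}-D)b-C_{wy}\|\le n^{-1/4}\quad\text{for some }D\in\mathcal U.$$
Set $m_n(S)=0$ if there is no such $b$. Report the $\ell$ sets with the largest values, or all sets if there are fewer than $\ell$.

If $S$ is a candidate, its vector is feasible with probability tending to one, by the central limit theorem. Hence $m_n(S)$ is bounded away from zero in probability.

If $S$ is not a candidate, then $m_n(S)\to0$ almost surely. Indeed, when the sample moments converge, the feasible vectors are eventually bounded, because $\Sigma_{ww}-D\succeq I/2$. As $\mathcal U$ is compact, a subsequence with $m_n(S)$ bounded away from zero would give a limit $(b,D)$ that makes $S$ a candidate.

There are finitely many sets and at most $\ell$ candidates. All candidates, including $S_0$, are therefore reported with probability tending to one. ∎

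## S2. Proof of Proposition 2

Put
$$A=(1-r/2)\{\Sigma_{ww}-(r/2)V\}^{-1}V,\quad \gamma=\beta(r/2),\quad \tau=\frac{2t-r}{2-r},\quad a=\frac r{2-r}.$$
Then
$$\beta(t)=(I-\tau A)^{-1}\gamma,\qquad\|A\|\le1,\qquad|\tau|\le a\le1/3. \tag{S.1}$$
Let $\mathcal K$ be the span of $\gamma,A\gamma,A^2\gamma,\dots$, and let $d$ be its dimension. The first $d$ of these vectors form a basis of $\mathcal K$, and the path lies in $\mathcal K$. The vectors $A^i\gamma$ are the Taylor coefficients of (S.1). They vanish wherever the path vanishes identically, so $d\le q$.

Suppose coordinate $j$ vanishes at distinct points $\tau_1,\dots,\tau_M\in[-a,a]$, and let $\pi_j(x)=\prod_i(1-\tau_ix)$. The $M$ functions $1/(1-\tau_ix)$ are linearly independent, so they span all $Q/\pi_j$ with $\deg Q<M$. This is the usual description of a rational Krylov space (Ruhe (1984)). It gives
$$\{Q(A)\pi_j(A)^{-1}\gamma\}_j=0\qquad\text{whenever }\deg Q<M. \tag{S.2}$$
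If $M\ge d$, the vectors in (S.2) fill $\pi_j(A)^{-1}\mathcal K=\mathcal K$, and coordinate $j$ is identically zero. Hence $z_k\le d-1$ for all $k$. This proves (i), and it proves (ii) and (iii) when $k\ge d$.

Now let $k<d$, and suppose that $z_k\ge M$ for some $M>k$. At most $k$ coordinates have fewer than $M$ zeros. Since $\gamma,\dots,A^k\gamma$ are independent, there is a vector $v=P(A)\gamma\ne0$, with $\deg P\le k$, that vanishes on those coordinates.

For every other coordinate $j$, choose $M$ zeros and form $\pi_j$. Let $R_j$ consist of the terms of $\pi_j$ of degree less than $M-k$. Applying (S.2) with $Q=PR_j$ gives
$$v_j=\{g_j(A)v\}_j,\qquad g_j=(\pi_j-R_j)/\pi_j .$$
Suppose a single series $\bar g(x)=\sum_i\bar g_ix^i$ dominates the absolute values of the Taylor coefficients of every $g_j$. Then $|v|\le\sum_i\bar g_i|A^iv|$ in every coordinate. Taking norms yields
$$\bar g(1)\ge1. \tag{S.3}$$

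For (iii), take $M=k+1$. Then $R_j=1$, and we may use $\bar g(x)=(1-ax)^{-k-1}-1$. If $r\le1/(k+2)$, then $a\le1/(2k+3)$, and $(1-a)^{k+1}\ge1-(k+1)a>1/2$. This contradicts (S.3).

For (ii), the case $k=0$ follows from (iii). For $k\ge1$, take $M=6k$ and
$$\bar g(x)=(1-x/3)^{-M}\sum_{i=M-k}^M\binom Mi(x/3)^i .$$
Since $3^i\le15^k5^{-i}$ for $i\le k$,
$$\bar g(1)=2^{-M}\sum_{i=0}^k\binom Mi3^i\le15^k(3/5)^{6k}<1 .$$
This again contradicts (S.3). ∎

## S3. Proof of Theorem 1

### Part 1: Upper bounds

Suppose there are $N$ candidates, and choose one value of $t$ for each. These values are distinct. Label the $q$ coordinates of Proposition 2 by $0,\dots,q-1$, so that coordinate $k$ has $z_k$ zeros. Each candidate omits at least $h-s$ of the first $h$ coordinates. Therefore
$$N(h-s)\le z_0+\dots+z_{h-1},\qquad s<h\le q. \tag{S.4}$$

If $q\le s+1$, then $N\le s+1$. If $q\ge2s$, then (S.4) with $h=2s$ and Proposition 2(ii) give $N\le12s$. If $s+2\le q\le2s$, then (S.4) with $h=q$ and Proposition 2(i) give $N\le q(q-1)/(q-s)$. This function is convex for $q>s$, and its values at the endpoints are $\binom{s+2}2$ and $4s-2$. The general upper bound follows.

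Now let $s\ge5$ and $r\le1/(s+4)$, so that $z_k\le k$ for $k\le s+2$. If $q\le s+1$, then $N\le s+1\le\lfloor(s+1)^2/4\rfloor$.

If $q\ge s+3$, then (S.4) with $h=s+3$ gives $N\le(s+2)(s+3)/6$. For $s=5$, this gives $N\le9$, as required. For $s\ge6$, it is at most $s(s+2)/4\le\lfloor(s+1)^2/4\rfloor$.

If $q=s+2$, each candidate is determined by the pair it omits, and coordinate $k$ lies in at most $k$ of these pairs. Put $h=\lfloor(s+1)/2\rfloor$. Counting separately the pairs that meet $\{0,\dots,h\}$ and those that do not,
$$N\le\frac{h(h+1)}2+\binom{s+1-h}{2}=\Big\lfloor\frac{(s+1)^2}4\Big\rfloor. \tag{S.5}$$

### Part 2: Construction

Take $V=I$ and coordinates $0,\dots,s+1$. Consider the pairs
$$\{i,j\},\qquad 1\le i<j\le s+1,\qquad i+j\ge s+2.$$
With $h$ as in (S.5), the smaller element $i$ has $i$ partners $j$ if $i\le h$, and $s+1-i$ otherwise. The number of pairs is thus the right-hand side of (S.5). Coordinate $k$ belongs to at most $k$ pairs.

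Let $0<r'\le\min\{r,1/(s+4)\}$, and assign distinct times in $(0,r']$ to the pairs. Let $Z_k$ contain the times of the pairs that include $k$. Add unassigned points of $(0,r']$ until $Z_k$ has exactly $k$ elements.

Let $\Lambda$ be diagonal with distinct entries in $[1,1+r']$, and put $g(t)=(\Lambda-tI)^{-1}\mathbf 1$. For $k=s+1,s,\dots,0$ in turn, choose a unit vector $o_k$ orthogonal to
$$o_{k+1},\dots,o_{s+1}\qquad\text{and}\qquad g(t),\ t\in Z_k .$$
These are $s+1$ conditions in dimension $s+2$, so a choice exists. Let $O$ be the orthogonal matrix with rows $o_k'$, and set $\Sigma_{ww}=O\Lambda O'$ and $\rho=O\mathbf 1$.

Then $\beta_k(t)=o_k'g(t)$ vanishes on $Z_k$. It is not identically zero, because the entries of $g$ are linearly independent functions. By Proposition 2(iii), applied on $[0,r']$, the total number of zeros of all coordinates is at most $\sum_kk=\sum_k|Z_k|$. Hence $Z_k$ is exactly the zero set of $\beta_k$ on that interval.

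At the time assigned to a pair, the support is therefore the complement of that pair. Finally, all the matrices $\Sigma_{xx}=\Sigma_{ww}-tI$ tend to $I$ as $r'\to0$. The IC thus holds with any prescribed $\theta>0$ when $r'$ is small. ∎

## S4. Proof of Proposition 3

It suffices to take $p=s+1$, since independent irrelevant covariates with measurement variance one can be appended. The number $M=s+1-N$ is even, and $2\le M\le s$. Let $t_i=ir/N$ for $1\le i\le N$, and put
$$\phi(t)=\frac{1-t}{2-t},\qquad\bar\phi=\frac1N\sum_{i=1}^N\phi(t_i).$$
On $[0,1/2]$ we have $1/3\le\phi\le1/2$ and $|\phi'|\ge1/4$. Define $g,h\in\mathbb R^{s+1}$ by
$$h_j=\frac1{5\sqrt N},\quad g_j=-\phi(t_j)h_j\qquad(j\le N),$$
$$h_j=\frac1{5\sqrt M},\quad g_j=(\bar\phi\pm2)h_j\qquad(j>N),$$
using each sign $M/2$ times. Then $g'h=0$. With $\Sigma_{ww}=I+hh'/\|h\|^2$ and $\rho=g+h$, the path is
$$\beta(t)=\frac{g+\phi(t)h}{1-t}.$$

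At $t_i$, coordinate $i$ vanishes. The other coordinates $j\le N$ have absolute value at least $r/(20N^{3/2})$. The coordinates $j>N$ have absolute value at least $1/(5\sqrt s)$, and exactly half of them are positive. Also $\|\beta(t_i)\|^2\le(4/25)(1/36+5)<1$.

Let $S$ be the complement of $\{i\}$ and $\Sigma_{xx}=\Sigma_{ww}-t_iI$. The quantity in the IC equals
$$\frac{|h_i\,h_S'\operatorname{sign}\{\beta_S(t_i)\}|}{(1-t_i)\|h\|^2+\|h_S\|^2}.$$
The terms with $j>N$ cancel in the numerator, which is therefore at most $1/25$. The denominator is at least $2/25$. ∎

## S5. Proof of Theorem 2

Write $\xi=\eta^{-2/3}/s$ and $L=L_{\rm sc}(s,r,\eta)$.

### Part 1: Upper bound

By Theorem 1, it suffices to prove $L\le Cs\log(1+\xi)$. Let $f(\tau)=(I-\tau A)^{-1}\gamma$, as in (S.1). Suppose there are $N+1\ge2$ candidates satisfying (3.2), at points $\tau_0<\dots<\tau_N$. Since $\|f(\tau_0)\|\le1$, we have $\|\gamma\|\le4/3$.

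Put $H_j=\sum_{i\ge0}(3/4)^i|(A^i\gamma)_j|$. Then $|f_j|\le H_j$ on the complex disc of radius $3/4$, and $\sum_jH_j^2\le(16/3)^2$.

Suppose $f_j$ is not identically zero, and has $z(j)$ distinct zeros in $[-a,a]$. The Blaschke factor of this disc at any such zero has modulus at most
$$\frac{2/3+4/9}{1+8/27}=\frac67\qquad\text{for }|\tau|\le1/2 .$$
Dividing out these factors and applying the maximum principle gives $|f_j(\tau)|\le H_j(6/7)^{z(j)}$ for $|\tau|\le1/2$. By Cauchy's estimate,
$$|f_j'(\tau)|\le6H_j(6/7)^{z(j)},\qquad|\tau|\le1/3. \tag{S.6}$$

At least $N/2$ of the gaps between consecutive $\tau_i$ have length at most $4/(3N)$. For each such gap, choose a coordinate that is zero at its left end and nonzero at its right end. One exists because the two supports are distinct and have equal size. Let $J$ be the set of chosen coordinates. The mean value theorem and (S.6) give
$$H_j\ge(\eta N/8)(7/6)^{z(j)},\qquad j\in J.$$

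By construction, $\sum_{j\in J}z(j)\ge N/2$. If $|J|>s+1$, replace $J$ by any subset of size $s+1$. The same inequality then holds, because every candidate omits an element of this subset. Apply Jensen's inequality to $z\mapsto(7/6)^{2z}-1$, adding terms with $z=0$ if $|J|<s+1$. We obtain
$$(16/3)^2\ge(\eta N/8)^2(s+1)\{(7/6)^{N/(s+1)}-1\}.$$

Thus $\nu=N/(s+1)$ satisfies $\nu^2\{(7/6)^\nu-1\}\le C\xi^3$ for an absolute constant $C$. This implies both $\nu\le C'\xi$ and $\nu\le\max\{1,C'\log(1+C\xi^3)\}$. Using the first bound for $\xi\le1$ and the second for $\xi>1$ gives $\nu\le C''\log(1+\xi)$. Since $s\log(1+\xi)\ge\log2$, the required bound on $N+1$ follows.

### Part 2: Lower bound for bounded $\xi$ or bounded $s$

We always have $L\ge1$, which settles $s\le3$. Choosing the largest admissible $N$ in Proposition 3, and using $\max\{1,x-2\}\ge x/3$, gives
$$L\ge\tfrac13\min\{s,(r/(20\eta))^{2/3}\}.$$
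This has the required order whenever $\xi$ is bounded by a constant depending on $r$.

### Part 3: Lower bound for large $\xi$

Let $s\ge4$ and let $k$ be an integer with $1\le k\le s/4$. Choose $d\in\{k+1,k+2\}$ with $s-d$ even, and put $m=(s-d)/2+1$. Then $3s/8\le m\le s$ and $m\ge\max\{k,2\}$. We use $V=I$ and $p=2m+d=s+2$ coordinates. Label the first $2m$ by $(1,v)$ and $(2,v)$, for $0\le v<m$.

Let $t_i=ir/(mk)$ for $0\le i<mk$. Write $i=um+v$, with $0\le u<k$ and $0\le v<m$, and assign $t_i$ to the two coordinates
$$(1,v)\qquad\text{and}\qquad(2,(u+v)\bmod m).$$
Distinct times are assigned to distinct pairs. Each coordinate receives $k$ times, whose indices differ by at least $m-1\ge m/2$. These times are therefore separated by at least $r/(2k)$.

Let $P_j$ be the monic polynomial whose roots are the $k$ times of coordinate $j$. Seen from any other $t_i$, the nearest root has distance at least $r/(mk)$, and the $(l+1)$th nearest has distance at least $lr/(4k)$. Hence
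$$|P_j(t_i)|\ge\frac r{mk}(k-1)!\Big(\frac r{4k}\Big)^{k-1}\ge\frac1m\Big(\frac r{8e}\Big)^k. \tag{S.7}$$

Let $\Lambda$ be diagonal with entries $\lambda_l=1+l/d$, $1\le l\le d$, and put $Q(t)=\prod_l(\lambda_l-t)$. Since $k<d$, partial fractions define a $2m\times d$ matrix $F$ by
$$\frac{P_j(t)}{Q(t)}=\sum_{l=1}^d\frac{F_{jl}}{\lambda_l-t},\qquad |F_{jl}|\le\frac{2^kd^{\,d-1}}{(l-1)!(d-l)!}\le2^k(2e)^d .$$
As $d\le3k$, we have $\|F\|\le C^k\sqrt m$ for an absolute constant $C$. Set
$$\alpha=\frac1{3d\|F\|},\qquad B=(I-\alpha^2F'F)^{1/2},\qquad O=\begin{pmatrix}\alpha F\\B\end{pmatrix}.$$
The columns of $O$ are orthonormal, and $\|B-I\|\le1/(9d^2)$. Take
$$\Sigma_{ww}=I+O(\Lambda-I)O',\qquad\rho=\frac{O\mathbf1}{2\sqrt d},\qquad\text{so that}\qquad\beta(t)=\frac{O(\Lambda-tI)^{-1}\mathbf1}{2\sqrt d}.$$

The entries of $(\Lambda-tI)^{-1}\mathbf1$ lie in $[1/2,2]$. Hence $\|\beta(t)\|\le1$, and the last $d$ coordinates of $\beta(t)$ are at least $1/(8\sqrt d)$. The first $2m$ coordinates equal $\alpha P_j(t)/\{2\sqrt d\,Q(t)\}$, where $0<Q(t)\le2^d$.

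By (S.7), each $\beta(t_i)$ has exactly $s$ nonzero entries. They all have absolute value at least $c_r^ks^{-3/2}$, for some $c_r\in(0,1/2)$ depending only on $r$. Thus $L\ge mk\ge3sk/8$ whenever $\xi^{3/2}\ge c_r^{-k}$. For $\xi\ge c_r^{-2/3}$, take
$$k=\Big\lfloor\min\Big\{\frac s4,\ \frac{3\log\xi}{2\log(1/c_r)}\Big\}\Big\rfloor\ge1 .$$
This gives the stated order, and Part 2 covers smaller $\xi$. ∎

## S6. Proof of Theorem 3

### Part 1: Concentration

Let $\Sigma_{uu}=t^0V$, and let $\mathcal E$ be the event that
$$\max_{|T|\le2m}\|(C_{ww}-\Sigma_{ww})(T,T)\|\le\frac1{36},\qquad\|\Gamma_{t^0}\beta^0-C_{wy}\|_\infty\le\frac\lambda2 .$$
We use two standard facts (Vershynin (2018, Chs. 2 and 4)).

- For $0<x\le1$, the average of $n$ independent copies of a product of two centered normal variables with variances at most $K$ deviates from its mean by more than $Kx$ with probability at most $2\exp(-c_0nx^2)$. Here $c_0>0$ is absolute.
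- There is a set of at most $9^k$ unit vectors such that the norm of any symmetric $k\times k$ matrix is at most twice its largest absolute quadratic form on that set.

For the first condition in $\mathcal E$, take a union bound over at most $(9p)^{2m}$ vectors. For the second, note that coordinate $j$ is a centered average of copies of $w_j(u'\beta^0-\epsilon)$, and take a union bound over $j$. It follows that $P(\mathcal E)\ge1-1/p$ if $n\ge C_\kappa m\eta^{-2}\log p$. Since $m\le2\ell s$, the assumed sample size suffices. We now work on $\mathcal E$.

### Part 2: The true support is accepted

Take a grid point with $|t-t^0|\le\lambda/2$. Then $\beta^0$ is feasible. The difference $h$ between the solution and $\beta^0$ therefore satisfies
$$\|h\|_1\le2\|h_{S_0}\|_1\le2\sqrt s\|h\|,\qquad\|\Gamma_th\|_\infty\le2\lambda.$$
Split $h$ into blocks of $s$ entries in decreasing order of absolute value. The norms of the blocks sum to at most $\|h\|+\|h\|_1/\sqrt s\le3\|h\|$. Hence
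$$\Big(\frac12-\frac9{36}\Big)\|h\|^2\le h'\Gamma_th\le4\lambda\sqrt s\|h\| .$$

This gives $\|h\|\le16c\eta$, and so $\|b_t-\beta^0\|\le32c\eta\le\eta/2$. Thus $b_t$ has support $S_0$ and passes the first two checks. On any $m$ coordinates, the residual
$$\Gamma_t(b_t-\beta^0)+(\Gamma_t\beta^0-C_{wy})$$
has norm at most $32(\kappa+1)c\eta+c\eta=\eta/32$. So $b_t$ is accepted.

### Part 3: At most $\ell$ supports are accepted

Suppose distinct supports are accepted at $t_0<\dots<t_\ell$. Their union $T$ has at most $m$ elements. For all $t\in[0,r]$, we have $G_t=\Gamma_t(T,T)\succeq I/4$. Put $f(t)=G_t^{-1}(C_{wy})_T$ and $R_t=G_t^{-1}V(T,T)$, so that $\|R_t\|\le4$.

The residual check gives $\|f(t_i)-(b_{t_i})_T\|\le\eta/8$, and in particular $\|f(t_0)\|\le3$. Writing dots for derivatives in $t$,
$$f(t)=\{I+(t-t_0)R_t\}f(t_0),\qquad \dot f=R_tf,\qquad \ddot f=2R_t^2f .$$
Hence $\|f\|\le9$, $\|\dot f\|\le36$ and $\|\ddot f\|\le288$ on $[0,r]$.

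For $1\le i\le\ell$, choose $j=j(i)$ in the support at $t_i$ but not in the support at $t_{i-1}$. Then $|f_j(t_{i-1})|\le\eta/8$ and $|f_j(t_i)|\ge3\eta/8$. There is thus a point $\zeta_i\in(t_{i-1},t_i)$ at which $\dot f_j$ has the sign of $f_j(t_i)$ and
$$|\dot f_j(\zeta_i)|\ge\frac{\eta}{4(t_i-t_{i-1})}.$$

If the same $j$ is next chosen at $i'>i$, then $|f_j(t_{i'-1})|\le\eta/8$. So $\dot f_j$ vanishes somewhere between $\zeta_i$ and $\zeta_{i'}$, and $|\dot f_j(\zeta_{i'})|\le\int_{\zeta_i}^{\zeta_{i'}}|\ddot f_j|$. Consequently, for every $j$,
$$\sum_{i:j(i)=j}|\dot f_j(\zeta_i)|\le|\dot f_j(0)|+\int_0^r|\ddot f_j| .$$
The vector of right-hand sides has norm at most $36+288r\le180$. By convexity,
$$\frac{\eta^2\ell^3}{16r^2}\le\sum_{i=1}^\ell\frac{\eta^2}{16(t_i-t_{i-1})^2}\le180^2 .$$
This gives $\ell\le(720r/\eta)^{2/3}$, contrary to the definition of $\ell$. Every accepted support is therefore reported, which proves (a).

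### Part 4: Lower bound

Apply Proposition 3 with the largest $N\le N_*$ for which $s-N$ is odd. Then $N\ge N_*-2\ge2N_*/3$. Its vectors satisfy $\rho'\beta(t_i)<2$, so we can take $v=2$ in the proof of Proposition 1(a). The resulting parameter values lie in $\Theta$. Under one of them, the success probability is at most $(N_*/3)/N\le1/2$. ∎

## S7. Proof of Theorem 4

### Part 1: Upper bounds for diagonal errors

For each candidate, fix a vector $\beta$ and a diagonal $D$ with $(\Sigma_{ww}-D)\beta=\rho$. We sort the candidates by a binary tree. Each node records a set $K$ of included coordinates and a sequence of excluded coordinates, both empty at the root. Only nodes consistent with some candidate are retained.

A node with $|K|=s$ is a leaf, and determines one candidate. At any other node, choose a consistent candidate and a coordinate $j\notin K$ at which its vector is largest in absolute value. This entry is nonzero. Branch according to whether $j$ is included or excluded.

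Consider a node with $k=|K|<s$ and $z>k$ exclusions. We claim that
$$r^{2(z-k)}(2s)^{z+1}\ge1. \tag{S.8}$$
The proof combines pivoting with Hadamard's inequality, as in the analysis of Gaussian elimination by Wilkinson (1961).

Put $l=z+1$. For $i\le z$, let $\beta^{(i)}$, $D_i$ and $j_i$ be the choices made at the $i$th exclusion on the path to this node. Let $i=l$ refer to the choice at the node itself. Set $b_i=\beta^{(i)}/\beta^{(i)}_{j_i}$. Let $F$ and $G$ have columns $b_i$ and $D_ib_i$, respectively, restricted to the rows outside $K$.

Since $K$ only grows along the path, the entries of $F$ have absolute value at most one. The Frobenius norms therefore satisfy $\|F\|_F^2\le ls$ and $\|G\|_F^2\le r^2ls$. Rows $j_1,\dots,j_l$ of $F$ form a triangular matrix with unit diagonal. By the Cauchy–Binet formula, $\det(F'F)\ge1$.

The vectors $a\in\mathbb R^l$ such that $\sum_ia_i/\beta^{(i)}_{j_i}=0$ and $h=\sum_ia_ib_i$ vanishes on $K$ form a subspace of dimension at least $z-k$. For such $a$, we have $\Sigma_{ww}h=\sum_ia_iD_ib_i$, and hence
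$$\|Fa\|^2=\|h\|^2\le h'\Sigma_{ww}h=(Fa)'(Ga).$$
Thus $\|Fa\|\le\|Ga\|$ on this subspace.

Choose an orthonormal basis $a^{(1)},\dots,a^{(l)}$ of $\mathbb R^l$ whose first $z-k$ members lie in the subspace. Hadamard's inequality and the inequality of arithmetic and geometric means give
$$1\le\prod_i\|Fa^{(i)}\|^2\le r^{2(z-k)}\Big(\frac{\|G\|_F^2/r^2+\|F\|_F^2}{l}\Big)^l\le r^{2(z-k)}(2s)^l .$$
This proves (S.8).

If $r<(2s)^{-(s+1)/2}$, then (S.8) rules out $z=k+1$. Each path to a leaf is then a word with $s$ inclusions, ending in an inclusion, in which no prefix has more exclusions than inclusions. Appending exclusions identifies these words with Dyck words of length $2s$. There are $\binom{2s}s/(s+1)$ of them.

If $r\le1/(2s)$, then (S.8) gives $z\le2k+1\le2s-1$. Appending exclusions until the length is $3s$ shows that there are at most $\binom{3s}s$ leaves.

### Part 2: Construction for diagonal errors

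Take $p=2s$. Call $S=\{i_1<\dots<i_s\}$ a ballot set if its complement $\{j_1<\dots<j_s\}$ satisfies $i_l<j_l$ for every $l$. There are $\binom{2s}s/(s+1)$ such sets. They are the bases of the Catalan matroid (Ardila (2003)).

Choose a strictly lower triangular matrix $A$ and a vector $g$ such that, for every ballot set $S$, the matrix $A(S^c,S)$ is invertible and
$$g_S-A(S,S)A(S^c,S)^{-1}g_{S^c} \tag{S.9}$$
has no zero entry. A generic $A$ has the first property, since the determinant contains the monomial $\prod_lA_{j_li_l}$. Given $A$, each entry of (S.9) is a nonzero linear form in $g$, so a generic $g$ has the second.

For small $\delta>0$, let $\Delta=\operatorname{diag}(\delta,\delta^2,\dots,\delta^p)$ and $(A_\delta)_{jk}=A_{jk}+\delta^{2(k-j)}A_{kj}$. Then $A_\delta\to A$ as $\delta\to0$, while $\Delta A_\delta\Delta^{-1}$ is symmetric and $O(\delta)$. Define
$$\Omega=I+\delta^{-1/2}\Delta A_\delta\Delta^{-1},\qquad\Sigma_{ww}=\Omega^{-1}+\frac r2I,\qquad\rho=\delta^{-1/2}\Omega^{-1}\Delta g .$$
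Since $\Omega\to I$, we have $\Sigma_{ww}\succeq I$ for small $\delta$.

For a ballot set $S$, put
$$v_{S^c}=0,\qquad v_S=-A_\delta(S^c,S)^{-1}g_{S^c},\qquad b=\delta^{-1/2}(g+A_\delta v)+v .$$
Then $b_{S^c}=0$. As $\delta\to0$, $v$ stays bounded, and (S.9) shows that $|b_j|\to\infty$ for $j\in S$. The vector $\beta=\Delta b$ thus has support $S$, and it satisfies $\beta=\Omega(\rho+\Delta v)$.

Let $D$ be diagonal, with $D_{jj}=r/2+v_j/b_j$ on $S$ and $D_{jj}=r/2$ elsewhere. Then $(\Sigma_{ww}-D)\beta=\rho$ and $D\to(r/2)I$. A single small $\delta$ therefore makes every ballot set a candidate.

### Part 3: Arbitrary error covariance

Suppose two candidates with vectors $\beta_1,\beta_2$ were disjoint, and put $h=\beta_1-\beta_2\ne0$. Since $\Sigma_{ww}h=D_1\beta_1-D_2\beta_2$,
$$\|h\|\le r(\|\beta_1\|+\|\beta_2\|)\le\sqrt2\,r\|h\|<\|h\|,$$
a contradiction. The Erdős–Ko–Rado theorem states that, for $p\ge2s$, a pairwise intersecting family of $s$-subsets of a $p$-set has at most $\binom{p-1}{s-1}$ members. This proves the upper bound.

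For the lower bound, take $\Sigma_{ww}=(1+r/2)I$ and $\rho=e_1$, the first unit vector. Given a set $S$ of size $s$ containing 1, let $v$ be the indicator vector of $S\setminus\{1\}$, and put
$$D=\Sigma_{ww}-\{I+\delta(e_1v'+ve_1')\}^{-1}.$$
For small $\delta>0$, we have $D\in\mathcal U_{\rm all}$, and $(\Sigma_{ww}-D)^{-1}\rho=e_1+\delta v$ has support $S$. All $\binom{p-1}{s-1}$ such sets are therefore candidates. ∎
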